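# ERROR BOUNDS FOR NONDIFFERENTIABLE DUAL GAP FUNCTIONS AND SKEW-SYMMETRY IN PSEUDO-MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be continuous and pseudo-monotone on a compact convex set $X\subseteq\mathbb R^n$. We study the linear error bound for the dual gap function of the associated variational inequality, without assuming that this function is differentiable. Let $E$ be the smallest face of $X$ containing the solution set $X^*$, and let $d=\dim E-\dim X^*$. If the error bound holds and $d\ge3$, then $d$ is even. Moreover, on $E$ and near each relative interior point of $X^*$, the component of $F$ along $E$ is a positive scalar function times a skew-symmetric affine map. Examples show that this structure can fail for $d=1$ and $d=2$, and $d=1$ cannot occur when the solution is unique. When $X$ is a polytope and $d\notin\{1,2\}$, the skew-symmetric structure together with a nondegeneracy condition is equivalent to the error bound relative to the affine hull of $X^*$. For affine $F$ on a polytope we obtain an explicit criterion for this bound with no restriction on $d$.

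**Key words:** *dual gap function, pseudo-monotonicity, error bound, weak sharpness, skew-symmetric map*

**Mathematics Subject Classification:** *49J40, 49J52, 90C33*

## 1 Introduction

We consider the variational inequality problem VI$(F,X)$: find $x^*\in X$ such that
$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in X.$$
Throughout, $X\subseteq\mathbb R^n$ is nonempty, compact and convex, and $F$ is continuous and pseudo-monotone on $X$. The solution set $X^*$ is the set of zeros in $X$ of the convex *dual gap function*
$$G(x)=\max\{\langle F(y),x-y\rangle\mid y\in X\}.$$
We say that $G$ has a *global error bound* if, for some $\alpha>0$,
$$G(x)\ge\alpha\operatorname{dist}(x,X^*),\quad\forall x\in X.\tag{1.1}$$

In convex programming, linear growth away from the solution set is the property of weak sharp minima [3]. Marcotte and Zhu [9] related (1.1) to weak sharpness of $X^*$ for pseudo-monotone$^+$ maps, and their results were extended in [12, 13, 14]. Zhou, Xiu, Wu and Luo [15] computed the subdifferential of $G$. For polyhedral $X$ they showed that (1.1), weak sharpness and the minimum principle sufficiency property are also equivalent to linear regularity under a Slater condition. These equivalences require $G$ to be differentiable on $X^*$, either explicitly or through a stronger monotonicity assumption. The paper [15] ends by asking whether they survive for positive semidefinite affine maps, for which $G$ need not be differentiable.

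Without differentiability there is a second source of error bounds. If $F$ is a nonsingular skew-symmetric linear map and $0\in\operatorname{int}X$, then (1.1) holds although the solution is not weakly sharp. Pseudo-monotonicity constrains only the signs of certain inner products, so one might expect many further sources. We show that, apart from two low-dimensional exceptions, there are none.

Let $z\in\operatorname{ri}X^*$, let $E$ be the smallest face of $X$ containing $z$, and put $d=\dim E-\dim X^*$. Suppose that (1.1) holds. The results cited above concern the case $d=0$. Our main result, Theorem 4.1, states that if $d\ge3$, then $d$ is even and
$$\Pi F(y)=g(y)A(y-z)\quad\text{for all }y\in E\text{ near }z.\tag{1.2}$$
Here $\Pi$ is the projection onto the subspace parallel to $E$, $A$ is skew-symmetric, and $g>0$. Thus an inequality for a merit function determines the direction of $\Pi F$ on a relatively open subset of $E$, although $F$ is only continuous. For instance, in odd dimension an interior unique solution never has an error bound. The cases $d=1$ and $d=2$ are true exceptions (Examples 4.6 and 4.7). For polytopes, Theorem 4.2 gives a converse, and Corollary 4.4 answers the question of [15].

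Two earlier lines of work are closest to ours. The first concerns monotone maps. The identity
$$\sum_{i,j}\lambda_i\lambda_j\langle F(y_i),y_j-y_i\rangle=-\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle F(y_i)-F(y_j),y_i-y_j\rangle\tag{1.3}$$
shows that if the left side is nonnegative and all $\lambda_i>0$, then the matrix $(\langle F(y_i),y_j-y_i\rangle)$ is skew-symmetric. Averaging of this kind underlies accuracy certificates [10] (see also [1]), and we claim no novelty for it. It fails for pseudo-monotone maps, whose values can be rescaled arbitrarily. Theorem 3.12 replaces it, and most of the work lies in constructing the missing scale factors. Second, Bianchi, Hadjisavvas and Schaible [2] obtained a representation like (1.2) when both $F$ and $-F$ are pseudo-monotone on the whole space. Here the assumption is one-sided, and the error bound supplies equalities at only finitely many points.

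Section 2 collects preliminary facts. Section 3 determines the structure of the set of maximizers defining $G(z)$. Section 4 applies it to error bounds and gives the examples, and Section 5 concludes.

We write $\operatorname{co}S$, $\operatorname{cone}S$, $\operatorname{aff}S$ and $\operatorname{ri}S$ for the convex hull, convex conic hull, affine hull and relative interior of $S$. The subspace parallel to $\operatorname{aff}S$ is $\operatorname{lin}S$. The tangent and normal cones are $T_X(x)$ and $N_X(x)$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. We put $\mathbb R_{++}=(0,\infty)$, and say that $S$ *positively spans* $V$ if $\operatorname{cone}S=V$.

## 2 Preliminaries

For $y\in X$ define the affine function $\ell_y(x)=\langle F(y),x-y\rangle$. Pseudo-monotonicity is the first of the following implications, and the second follows from it:
$$\ell_y(x)\ge0\Rightarrow\ell_x(y)\le0,\qquad\ell_y(x)>0\Rightarrow\ell_x(y)<0\qquad(x,y\in X).\tag{2.1}$$
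We often use (2.1) without comment. Let $\Lambda(x)=\arg\max_{y\in X}\ell_y(x)$.

**Lemma 2.1** ([5] and [15, Corollary 3.8]).

(i) *Let $Y\subseteq X$ be nonempty, compact and convex. Then* VI$(F,Y)$ *has a solution, and $x\in Y$ is a solution if and only if $\ell_y(x)\le0$ for all $y\in Y$. In particular, its solution set is compact and convex.*

(ii) *For $z\in X^*$ we have $\Lambda(z)=\{y\in X\mid\ell_y(z)=0\}$ and $\partial G(z)=\operatorname{co}F(\Lambda(z))$.*

The next inequality is the three-point case of proper quasimonotonicity; see [4, 7].

**Lemma 2.2.** *Let $y_1,y_2,y_3\in X$ and $m_{ij}=\ell_{y_i}(y_j)$. If $m_{12},m_{23},m_{31}>0$, then $m_{12}m_{23}m_{31}\le|m_{21}m_{32}m_{13}|$.*

*Proof.* Let $\sum c_iy_i$ be a convex combination that solves the problem over $\operatorname{co}\{y_1,y_2,y_3\}$. Lemma 2.1(i) gives
$$c_2m_{12}\le c_3|m_{13}|,\qquad c_3m_{23}\le c_1|m_{21}|,\qquad c_1m_{31}\le c_2|m_{32}|.$$
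If one $c_i$ vanished, all would. Hence all are positive, and we multiply the three inequalities. ∎

## 3 Structure of the Set of Maximizers

### 3.1 Balanced families

Call $y_1,\dots,y_m\in X$ *balanced* if there are $\lambda_i>0$ such that $\sum_i\lambda_i\ell_{y_i}(y_j)\ge0$ for all $j$. We first show that every member of such a family takes part in a solution.

**Lemma 3.1.** *Let $Y\subseteq X$ be compact and convex, $y_i\in Y$ and $\lambda_i>0$. If $\sum_i\lambda_i\ell_{y_i}\ge0$ on $Y$, then $\operatorname{co}\{y_i\}$ contains a solution of* VI$(F,Y)$.

*Proof.* Otherwise, for small $\delta>0$, the set $Y'=\{y\in Y\mid\operatorname{dist}(y,\operatorname{co}\{y_i\})\le\delta\}$ contains no solution. Let $x$ solve VI$(F,Y')$. Then $\ell_{y_i}(x)\le0$ for all $i$, so all these values vanish and $\ell_x(y_1)\le0$. Thus $y_1$ minimizes $\ell_x$ over $Y'$, with value zero. Since $Y'$ is a neighborhood of $y_1$ in $Y$, we get $\ell_x\ge0$ on $Y$, a contradiction. ∎

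**Lemma 3.2.** *Let $z=\sum_{i\in I}\mu_iy_i$ be a convex combination with $\mu_i>0$ and $\ell_{y_i}(z)=0$ for $i\in I$. Let $x_0\in X$ satisfy $\ell_{y_i}(x_0)>0$ for $i\in I$, and put $x_\varepsilon=z+\varepsilon(x_0-z)$ for $0<\varepsilon\le1$. Then:*

(i) *$\ell_{x_\varepsilon}(y_i)<0$ for $i\in I$, and hence $\ell_{x_\varepsilon}(z)<0$.*

(ii) *If $y\in X$, $\ell_y(z)=0$ and $\ell_{y_i}(y)>0$ for some $i\in I$, then $\ell_{x_\varepsilon}(y)\le M|\ell_{x_\varepsilon}(z)|$ with $M$ independent of $\varepsilon$.*

*Proof.* Part (i) follows from (2.1). In (ii) we have $\ell_y(y_i)<0$ and $\ell_y(z)=0$, so $\ell_y(y_j)>0$ for some $j\in I$. If $\ell_{x_\varepsilon}(y)>0$, Lemma 2.2 for $x_\varepsilon,y,y_j$ gives
$$\ell_{x_\varepsilon}(y)\,\ell_y(y_j)\,\varepsilon\ell_{y_j}(x_0)\le\varepsilon|\ell_y(x_0)|\,|\ell_{y_j}(y)|\,|\ell_{x_\varepsilon}(y_j)|.$$
Cancel $\varepsilon$ and use $|\ell_{x_\varepsilon}(y_j)|\le|\ell_{x_\varepsilon}(z)|/\mu_j$. ∎

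The following is a pseudo-monotone counterpart of the Goldman–Tucker theorem [6].

**Proposition 3.3.** *Let $y_1,\dots,y_m$ be balanced with weights $\lambda_i$, and let $Y=\operatorname{co}\{y_i\}$. Then $\sum_i\lambda_i\ell_{y_i}=0$ on $Y$. Moreover,* VI$(F,Y)$ *has a solution $\bar y$ that is a convex combination of $y_1,\dots,y_m$ with all coefficients positive, and $\ell_{y_i}(\bar y)=0$ for all $i$.*

*Proof.* By balancedness, all $\ell_{y_k}$ vanish at every solution of VI$(F,Y)$. Let $\lambda'\ge0$ be any nonzero vector with $\sum\lambda_i'\ell_{y_i}\ge0$ on $Y$. Lemma 3.1 gives a solution $z=\sum_{i\in I}\mu_iy_i$ with $\mu_i>0$ and $I\subseteq\operatorname{supp}\lambda'$.

We claim that some nonzero $c\ge0$ supported in $I$ satisfies $\sum c_i\ell_{y_i}\le0$ on $Y$. If not, the minimax theorem gives a convex combination $x_0=\sum\nu_ky_k$ with $\ell_{y_i}(x_0)>0$ for all $i\in I$. This property persists if we delete every $k$ with $\max_{i\in I}\ell_{y_i}(y_k)\le0$ and renormalize. Lemma 3.2 then gives, for small $\varepsilon$,
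$$0=\ell_{x_\varepsilon}(x_\varepsilon)=(1-\varepsilon)\ell_{x_\varepsilon}(z)+\varepsilon\sum_k\nu_k\ell_{x_\varepsilon}(y_k)\le(1-\varepsilon-M\varepsilon)\,\ell_{x_\varepsilon}(z)<0.$$
This proves the claim.

Subtracting a suitable positive multiple of $c$ from $\lambda'$ preserves $\lambda'\ge0$ and $\sum\lambda'_i\ell_{y_i}\ge0$, and reduces the support. Starting from $\lambda$ and repeating, we write $\lambda$ as a sum of such vectors $c$. Hence $\sum\lambda_i\ell_{y_i}\le0$ on $Y$. The corresponding sets $I$ cover all indices, so the average of the corresponding solutions $z$ serves as $\bar y$. ∎

### 3.2 The structure theorem

In Sections 3.2–3.5 we work around an interior solution. Let $U$ be a compact convex neighborhood of $0$ in a Euclidean space $V$. Let $F:U\to V$ be continuous and pseudo-monotone, with $F(0)=0$, and put
$$\Lambda=\{v\in U\mid\langle F(v),v\rangle=0\}.$$
For $v\in\Lambda$ we have $\ell_v(x)=\langle F(v),x\rangle$. We assume:

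**(H)** There is a subspace $K$ such that $F$ vanishes on a neighborhood of $0$ in $K$, and $R:=K^\perp\subseteq\operatorname{cone}F(\Lambda)$.

If $F(k)=0$, then $\ell_y(k)\le0$ for all $y\in U$. Applying this to $\pm k$ for small $k\in K$ gives $F(\Lambda)\subseteq R$, so $\operatorname{cone}F(\Lambda)=R$. Consequently every solution of VI$(F,U)$, and in particular every zero of $F$, lies in $K$.

Every finite subset of $\Lambda$ extends to a finite family in $\Lambda$ whose $F$-values positively span $R$, and such a family is balanced. By Proposition 3.3, for $v\in\Lambda$,
$$\langle F(v),b\rangle\le0\ \ \forall b\in\Lambda\quad\Longrightarrow\quad F(v)\perp\Lambda\quad\Longrightarrow\quad v\in K.\tag{3.1}$$
The second implication holds because $F(v)\perp\Lambda$ gives $\langle F(b),v\rangle\le0$ for all $b\in\Lambda$.

**Theorem 3.4.** *Assume* (H) *and let $d=\dim R$. Then one of the following holds.*

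(A) *$d=1$, $\Lambda\subseteq K$, and $K\ne\{0\}$.*

(B) *There is a skew-symmetric $A:V\to V$ with kernel $K$ such that $F(v)\in\mathbb R_{++}Av$ for all $v\in\Lambda$. The number $d$ is even and $\Lambda$ positively spans $V$. If $d\ne2$, then $\Lambda$ is a neighborhood of $0$.*

The proof is by induction on $\dim V$, the case $V=\{0\}$ being trivial. It is completed in Section 3.5.

**Lemma 3.5.**

(i) *Let $F(k)=0$, $v\in\Lambda$ and $\langle F(v),k\rangle=0$. Every $x\in[k,v]\cap\operatorname{int}U$ satisfies $F(x)\in\mathbb R_+F(v)$ and $x\in\Lambda$.*

(ii) *Let $x=\sum c_iv_i$ with $v_i\in\Lambda$, $c_i>0$ and $\sum c_i<1$. If $\langle F(v_i),x\rangle=0$ for all $i$, then $x\in\Lambda$ and $\langle F(x),v_i\rangle=0$ for all $i$.*

(iii) *Let $v_i\in\Lambda$ span a subspace $V'$. Suppose that $\sum\mu_iv_i=0$ and $\sum\lambda_iF(v_i)\perp V'$ with $\mu_i,\lambda_i>0$. Then $\Pi_{V'}F$ satisfies* (H) *on $U\cap V'$, and alternative* (A) *does not hold for it.*

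*These statements do not require* (H) *for $F$.*

*Proof.* (i) If $y\in U$ and $\ell_v(y)\ge0$, then $\ell_y(v)\le0$ and $\ell_y(k)\le0$, so $\ell_y(x)\le0$. By Lemma 2.1(i), $x$ solves the problem over $U\cap\{\ell_v\ge0\}$. Since $x\in\operatorname{int}U$ and $\ell_v(x)=0$, the assertion follows.

(ii) The numbers $\ell_x(v_i)$ and $\ell_x(0)$ are nonpositive, and a positive combination of them equals $\ell_x(x)=0$. So they all vanish.

(iii) Let $K'=\{x\in V'\mid\langle F(v_i),x\rangle=0\ \forall i\}$. The vectors $\Pi_{V'}F(v_i)$ positively span the orthogonal complement of $K'$ in $V'$. Every small $x\in K'$ can be written as in (ii), so $\Pi_{V'}F(x)=0$. Since the $v_i$ span $V'$, alternative (A) is impossible. ∎

By (i), $\Lambda$ is star-shaped about $0$. Call $v,v'\in\Lambda$ *conjugate* if $\langle F(v),v'\rangle=\langle F(v'),v\rangle=0$. By (ii) and the closedness of $\Lambda$, the convex hull of pairwise conjugate points lies in $\Lambda$.

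We will also use the following estimate. Let $v\in\Lambda$, $0<\delta<1$, $\langle F(v),w\rangle=0$ and $y_\varepsilon=\delta v+\varepsilon w$. Since $\ell_v(y_\varepsilon)=0$, we have $(1-\delta)\langle F(y_\varepsilon),v\rangle\le\varepsilon\langle F(y_\varepsilon),w\rangle$. By continuity and Lemma 3.5(i), $\langle F(y_\varepsilon),w\rangle\to0$. Hence
$$0\le\langle F(y_\varepsilon),y_\varepsilon\rangle\le o(\varepsilon)\qquad(\varepsilon\downarrow0).\tag{3.2}$$

**Lemma 3.6.** *If $K\ne\{0\}$ and Theorem 3.4 holds in smaller dimensions, then it holds for $F$.*

*Proof.* Let $x\in\Lambda\setminus K$. For small $\theta>0$, the point $\theta\Pi_Rx$ lies on a segment joining $x$ to a small element of $K$, and it is not a zero of $F$. Lemma 3.5(i) gives
$$\theta\Pi_Rx\in\Lambda,\qquad F(\theta\Pi_Rx)\in\mathbb R_{++}F(x).\tag{3.3}$$

Suppose first that $F=0$ on $\Lambda\cap K$. By (3.3), $\Pi_RF$ satisfies (H) on $U\cap R$ with the zero subspace in place of $K$. The induction hypothesis gives (B) for this map. Extend $A$ by zero on $K$. Then (B) holds for $F$, by (3.3) and by Lemma 3.5(i) applied to segments joining $\Lambda\cap R$ to small elements of $K$.

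Now suppose that $v\in\Lambda\cap K$ and $F(v)\ne0$. Each $b\in\Lambda$ has $\langle F(b),v\rangle=0$, so $\langle F(v),b\rangle\le0$. By (3.1), $F(v)\perp\Lambda$, and therefore $[v,b]\subseteq\Lambda$.

If $b\notin K$, then (3.3) shows that $F$ is a positive multiple of $F(b)$ on $(v,b]$. By continuity $F(v)\in\mathbb R_{++}F(b)$. Thus $F(b)\perp\Lambda$, and (3.1) gives $b\in K$, a contradiction. Hence $\Lambda\subseteq K$.

It remains to exclude $d\ge2$. In that case there is $v'\in\Lambda$ with $F(v')$ linearly independent of $F(v)$. Choose $w\perp F(v)$ and $w'\perp F(v')$ with $\langle F(v'),w\rangle>0$ and $\langle F(v),w'\rangle>0$. Choose $\delta<1$ so that $F(\delta v)$ and $F(\delta v')$ are nonzero. Put $y=\delta v+\varepsilon w$ and $y'=\delta v'+\varepsilon w'$.

For small $k\in K$ we have $|\langle F(y),k\rangle|\le\langle F(y),y\rangle$. So (3.2) gives $\langle F(y),v'-v\rangle=o(\varepsilon)$, and
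$$\ell_y(y')=\varepsilon\langle F(\delta v),w'\rangle+o(\varepsilon)>0.$$
By symmetry $\ell_{y'}(y)>0$, contrary to (2.1). Thus (A) holds. ∎

### 3.3 Circuits

Until Theorem 3.4 is proved, we assume that $K=\{0\}\ne V$ and that the theorem holds in smaller dimensions. Then $0$ is the only solution and the only zero of $F$.

Let $C=\mathbb R_+\Lambda$. For $v\in C\setminus\{0\}$, the direction of $F(tv)$ is the same for all $t>0$ with $tv\in\Lambda$. We denote by $u(v)$ any vector with this direction, and extend conjugacy to $C\setminus\{0\}$ accordingly. Lemma 3.5(ii) gives the following rule.

**(C)** If $x$ is a positive combination of $v_i\in C\setminus\{0\}$ and $\langle u(v_i),x\rangle=0$ for all $i$, then $x\in C$, and $x$ is zero or conjugate to each $v_i$.

A *circuit* is a minimal family of nonzero vectors having a nontrivial linear dependence with nonnegative coefficients. The dependence of a circuit is positive and unique up to a factor.

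**Lemma 3.7.** *A family $(v_i)$ in $C\setminus\{0\}$ is a circuit if and only if $(u(v_i))$ is a circuit. Moreover, $C$ positively spans $V$.*

*Proof.* We may take $v_i\in\Lambda$ and $u(v_i)=F(v_i)$. If the $F(v_i)$ have a positive dependence, Lemma 3.1 with $Y=U$ gives $0\in\operatorname{co}\{v_i\}$.

Conversely, let $\sum_{i\in I}\mu_iv_i=0$ with $\mu_i>0$, $\sum\mu_i=1$ and $1\in I$. Suppose that $0\notin\operatorname{co}\{F(v_i)\mid i\in I\}$. Choose $x_0\in U$ with $\langle F(v_i),x_0\rangle>0$ for $i\in I$. By (3.1), there is $b\in\Lambda$ with $\langle F(v_1),b\rangle>0$. Define $\sigma>0$ by requiring $w=2x_0-\sigma b$ to be orthogonal to $F(v_1)$.

For small fixed $\delta>0$, the point $-\delta v_1$ is a convex combination of the $v_i$ with coefficients at least $\mu_i/2$. Put $x=\varepsilon x_0$ and $p=-\delta v_1+\varepsilon\sigma b$. For small $\varepsilon$, Lemma 3.2 gives
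$$\ell_x(p)=\ell_x(-\delta v_1)+\varepsilon\sigma\big(\ell_x(b)-\ell_x(0)\big)\le\big(-\tfrac12+\varepsilon\sigma(M+1)\big)|\ell_x(0)|<0.$$
Thus $y=2x-p=\delta v_1+\varepsilon w$ satisfies $\ell_x(y)>0$. But (3.2) gives $\ell_y(x)=\varepsilon\langle F(\delta v_1),x_0\rangle+o(\varepsilon)>0$, contrary to (2.1).

So a family of $v_i$ has a nontrivial nonnegative dependence exactly when the corresponding family of $F(v_i)$ does. This proves the first assertion.

Choose $v_1,\dots,v_m\in\Lambda\setminus\{0\}$ that span $W=\operatorname{span}\Lambda$ and whose $F$-values positively span $V$. Consider the cones
$$\{\lambda\ge0\mid\textstyle\sum\lambda_iv_i=0\},\qquad\{\lambda\ge0\mid\textstyle\sum\lambda_iF(v_i)=0\}.$$
The faces of each cone correspond to the supports of its elements, which are the unions of circuits. Hence the cones have the same face lattice and the same dimension. The second contains a strictly positive vector, and therefore so does the first. Their dimensions are thus $m-\dim W$ and $m-\dim V$. It follows that $W=V$ and that the $v_i$ positively span $V$. ∎

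**Lemma 3.8.** *For every circuit $(v_i)$ in $C$, the matrix $m_{ij}=\langle u(v_i),v_j\rangle$ becomes skew-symmetric after its rows are multiplied by suitable positive numbers.*

*Proof.* By Lemma 3.7, we can scale so that $v_i\in\Lambda$, $\sum v_i=0$ and $\sum u_i=0$, where $u_i=u(v_i)$. If the $v_i$ span a proper subspace, apply Lemma 3.5(iii) and the induction hypothesis.

Suppose that they span $V$. Then so do the $u_i$, and $(\langle u_k,x\rangle)_k$ ranges over all vectors with zero sum as $x$ ranges over $V$. The matrix $(m_{ij})$ has zero diagonal and zero row and column sums. It therefore suffices to prove $m_{ij}+m_{ji}\le0$ for all $i\ne j$.

Suppose that $m_{ij}+m_{ji}>0$. Let $I=\{i,j\}$, let $J$ be its complement, which is nonempty, and put $e=v_i+v_j$. Since $\sum_{k\in J}\langle u_k,e\rangle=-(m_{ij}+m_{ji})<0$, there is $x=\sum h_kv_k$ with
$$\langle u_k,x\rangle>0\quad(k\in I),\qquad\langle u_k,x-e\rangle>0\quad(k\in J).$$
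For small $\varepsilon>0$ put $p=\sum_{k\in I}(1+\varepsilon h_k)v_k$ and $q=\sum_{k\in J}(1+\varepsilon h_k)v_k$. Then
$$p+q=\varepsilon x,\qquad p+(1+\varepsilon)q=\varepsilon(x-e)+O(\varepsilon^2).$$
Divide each of $p$, $p+q$, $p+(1+\varepsilon)q$ and $q$ by the sum of its coefficients. We obtain points $\hat p,y,y',\hat q$ of $U$ that lie on a segment in this order.

By (2.1), $\ell_y(v_k)<0$ for $k\in I$ and $\ell_{y'}(v_k)<0$ for $k\in J$. Hence $\ell_y(\hat p)<0$ and $\ell_{y'}(\hat q)<0$. These inequalities give $\ell_y(y')>0$ and $\ell_{y'}(y)>0$, a contradiction. ∎

A *star* consists of a two-dimensional subspace $P$, a skew form $\omega$ on $P$, vectors $a_i\in C\cap P$ indexed modulo $k\in\{3,4\}$, and choices $u_i=u(a_i)$, such that
$$\sum a_i=0,\qquad\sum u_i=0,\qquad\omega(a_i,a_{i+1})=1,\qquad u_i|_P=\omega(a_i,\cdot).$$
For $k=4$ we also require $a_{i+2}=-a_i$.

**Lemma 3.9.** *A star exists.*

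*Proof.* Let $L=(C\cap-C)\setminus\{0\}$. For $v\in L$, Lemma 3.7 allows us to take $u(-v)=-u(v)$. If $v,v'\in L$ are not conjugate, then (2.1), applied to $\pm v$ and $\pm v'$, shows that $\langle u(v),v'\rangle$ and $\langle u(v'),v\rangle$ have strictly opposite signs. After scaling and ordering, $\pm v,\pm v'$ form a star.

Suppose now that the elements of $L$ are pairwise conjugate. Since $C$ spans $V$ and $u(v)\ne0$, we have $L\ne C\setminus\{0\}$. Every nonzero element of $C$ belongs to a circuit in $C$. Choose a circuit $S=(v_1,\dots,v_k)$ of least size that is not contained in $L$, with $\sum v_i=0$. Its elements are not pairwise conjugate, since otherwise (C) would put their span in $C$. In particular $k\ge3$.

If $k=3$, Lemma 3.8 shows that the restrictions $u(v_i)|_P$ to the span $P$ of $S$ are positive multiples of $\omega(v_i,\cdot)$ for a nonzero skew form $\omega$. Choose the $u(v_i)$ with sum zero. The three multipliers then agree, and we obtain a star.

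We show that $k\ge4$ is impossible. If $v_1,v_2$ are conjugate, then $(v_1+v_2,v_3,\dots,v_k)$ is a smaller circuit in $C$, so $v_3,\dots,v_k\in L$. Then $v_3,v_4$ are conjugate, and the same argument gives $v_1,v_2\in L$, a contradiction. So no two elements of $S$ are conjugate.

By Lemma 3.8, the positive entries of $(m_{ij})$ define a tournament. It has no sink because the row sums vanish. Hence it contains a directed triangle, say on $1,2,3$. The corresponding $3\times3$ submatrix has a positive null vector $c$. By (C), $x=c_1v_1+c_2v_2+c_3v_3$ lies in $C$ and is conjugate to $v_1,v_2,v_3$. We may assume $c_3=1\ge c_1,c_2$. After deleting a possible zero,
$$\big(x+(1-c_1)v_1,\ (1-c_2)v_2,\ v_4,\dots,v_k\big)$$
is a smaller circuit in $C$, so it lies in $L$. Since $S$ has at most one element in $L$, this forces $k=4$ and $c_2=1$. By symmetry $c_1=1$. Then $v_4=-x$, so $m_{14}=0$, a contradiction. ∎

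### 3.4 Skew-symmetry

Fix a star, and let $Q=\{q\in V\mid\langle u_i,q\rangle=0\ \forall i\}$. Then $V=P\oplus Q$, and we write $b=b_P+b_Q$. We will use the star to put all the vectors $u(b)$ on a common scale. The method is to transport inequalities along polygons that wind around $Q$.

For $y\in V$, let $D(y)$ be the set of $h\in V$ with the following property. There is a bounded neighborhood $N$ of $y$ such that, for every $\delta>0$ and all sufficiently small $\varepsilon>0$,
$$\langle F(\varepsilon y'),h\rangle\le\delta\|F(\varepsilon y')\|,\quad\forall y'\in N.$$
The set $D(y)$ is a convex cone, and it obeys two rules.

**(D1)** If $v\in C\setminus\{0\}$ and $\langle u(v),y\rangle>0$, then $v\in D(y)$.

**(D2)** If $t>0$ and $h\in D(y+th)$, then $h\in D(y)$.

For (D1), take $v\in\Lambda$. Then (2.1) gives $\langle F(\varepsilon y'),v\rangle\le\varepsilon\langle F(\varepsilon y'),y'\rangle$ for $y'$ near $y$.

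For (D2), let the defining estimate hold on the ball of radius $2r$ about $y+th$. Let $\|y'-y\|\le r$ and $\rho=\min\{r,t\delta\}$. Let $x$ solve the variational inequality for $F(\varepsilon\,\cdot)$ on the ball of radius $\rho$ about $y'+th$. Then
$$\langle F(\varepsilon x),y'+th-x\rangle\ge\rho\|F(\varepsilon x)\|.$$
For small $\varepsilon$, uniformly in $y'$, we also have $t\langle F(\varepsilon x),h\rangle\le\rho\|F(\varepsilon x)\|$. So $\langle F(\varepsilon x),y'-x\rangle\ge0$, and (2.1) gives $\langle F(\varepsilon y'),x-y'\rangle\le0$. Hence $\langle F(\varepsilon y'),h\rangle\le\delta\|F(\varepsilon y')\|$, which proves (D2).

**Lemma 3.10.** *Let $b\in C\setminus\{0\}$, $q\in Q$, and $x=sa_j$ with $s>0$. Suppose that $\langle u(b),q+x\rangle>0$, and let $\gamma<\omega(x,b_P)$ with $\gamma\ne0$. Then $b_Q+\gamma a_1\in D(y)$ for every $y$ sufficiently close to $q+a_0$ with $\langle u_0,y\rangle>0$.*

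*Proof.* Let $\sigma=\operatorname{sign}\gamma$ and $e_l=a_{\sigma l}$, and choose $N\ge2$ with $e_N=a_j$. Put $s_0=1$, $s_N=s$, and $s_l=\eta$ for $0<l<N$, where $\eta>0$ is small. Define $x_l=s_le_l$ and, for $0\le l<N$,
$$\tau_l=\frac{s_ls_{l+1}}{|\gamma|},\qquad w_l=\frac{x_{l+1}-x_l}{\tau_l}=|\gamma|\Big(\frac{e_{l+1}}{s_l}-\frac{e_l}{s_{l+1}}\Big).$$
Set $w_{-1}=\gamma a_1$. Set $w_N=b_P+\kappa a_{j-1}$, where $\kappa>0$ is chosen so that $\omega(x,w_N)=\gamma$. Then
$$\omega(x_l,w_{l-1})=\omega(x_l,w_l)=\gamma\qquad(0\le l\le N),$$
so $w_{l-1}-w_l=\beta_le_l$ for some $\beta_l$. For $0<l<N$ we have $\beta_l>0$, because $e_{l-1}+e_{l+1}$ is $-e_l$ or $0$. The numbers $\beta_0$ and $\beta_N$ equal $|\gamma|/\eta+O(1)$, so they are positive for small $\eta$.

Consider the polygon
$$y_0=q+a_0,\qquad y_{l+1}=y_l+\tau_l(b_Q+w_l).$$
Its vertices satisfy $y_l\in Q+x_l$, and $y_N=q+x+O(\eta)$. Fix $\eta$ so small that also $\langle u(b),y_N\rangle>0$. Note that $\langle u_{j-1},y_N\rangle=s>0$.

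Each $y_l$ lies on the hyperplane $u(e_l)^\perp$. For $l\ge1$, the incoming direction $b_Q+w_{l-1}$ is transversal to this hyperplane because $\gamma\ne0$. We may therefore start the polygon at $y$, keep its directions, and slightly change the $\tau_l$, so that the new vertices satisfy $\langle u(e_l),y_l\rangle>0$ for all $l$. The two strict inequalities at $y_N$ are preserved.

By (D1), $b_Q+w_N=b+\kappa a_{j-1}\in D(y_N)$. If $b_Q+w_l\in D(y_l)$, adding $\beta_le_l$ gives $b_Q+w_{l-1}\in D(y_l)$. For $l\ge1$, rule (D2) then gives $b_Q+w_{l-1}\in D(y_{l-1})$. Descending to $l=0$ proves the lemma. ∎

**Proposition 3.11.** *There is a nonsingular skew-symmetric $A$ such that $F(v)\in\mathbb R_{++}Av$ for all $v\in\Lambda$.*

*Proof.* Let $C'$ be the set of nonzero $b\in C$ for which $u(b)$ does not vanish on $P$. If $b\in C\setminus C'$ is nonzero, then $\langle u_i,b\rangle\le0$ for all $i$, so $b\in Q$ and $b$ is conjugate to $a_0$. For $t>0$, the vector $b+ta_0$ belongs to $C\setminus Q$, hence to $C'$. Two facts follow:

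- The vectors $b_Q$, $b\in C'$, positively span $Q$.
- The direction of $u(b)$, for every nonzero $b\in C$, is a limit of the corresponding directions on $C'$.

*Step 1: a functional for each $q\in Q$.* Take $y^\nu\to q+a_0$ with $\langle u_0,y^\nu\rangle>0$. Let $w^\nu$ be a cluster point of $F(\varepsilon y^\nu)/\|F(\varepsilon y^\nu)\|$ as $\varepsilon\downarrow0$, and let $w$ be a cluster point of $(w^\nu)$. By (D1) and $\langle F(y),y\rangle\ge0$,
$$\langle w,a_0\rangle\le0,\qquad\langle w,a_{-1}\rangle\le0,\qquad\langle w,q+a_0\rangle\ge0.$$
Hence $\beta=\langle w,a_1\rangle\ge0$. Lemma 3.10, with $\gamma\uparrow\omega(x,b_P)$, gives
$$\langle w,b_Q\rangle\le\beta\,\omega(b_P,x)\quad\text{whenever }x\in\textstyle\bigcup_i\mathbb R_{++}a_i\text{ and }\langle u(b),q+x\rangle>0.\tag{3.4}$$
Such an $x$ exists for every $b\in C'$. If $\beta=0$, then (3.4) gives $w\perp Q$, whence $\langle w,a_0\rangle=0$ and $w=0$. This is impossible, since $\|w\|=1$. So we may define $B(q,h)=\langle w,h\rangle/\beta$ for $h\in Q$. This function is linear in $h$, and $B(q,q)\ge0$.

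*Step 2: a scale for each $b\in C'$.* Put $p_i=\langle u(b),a_i\rangle$ and $r_i=\omega(b_P,a_i)=-\langle u_i,b\rangle$. Both families have sum zero. By (2.1), $p_i>0$ implies $r_i>0$, and $p_i=0$ implies $r_i\ge0$. We can therefore scale $u(b)$ so that $\sum_{p_i>0}p_i=\sum_{p_i>0}r_i$. Then $\sum_{p_i<0}r_i\le\sum_{p_i<0}p_i$, and
$$\rho^+:=\min_{p_i>0}\frac{r_i}{p_i}\ \le\ 1\ \le\ \rho^-:=\max_{p_i<0}\frac{r_i}{p_i}.$$
If $\rho^+=\rho^-=1$, then $r_i=p_i$ for all $i$.

Write $\xi=\langle u(b),q\rangle$. In (3.4) take $x=sa_i$, and let $s$ tend to $-\xi/p_i$ from the admissible side. We obtain
$$B(q,b_Q)\le\begin{cases}-\rho^+\xi,&\xi\le0,\\-\rho^-\xi,&\xi>0,\end{cases}\qquad\text{and hence}\qquad B(q,b_Q)\le-\langle u(b),q\rangle.\tag{3.5}$$

*Step 3: equality.* Every $b\in C'$ belongs to a finite family $(b^l)$ in $C'$ with $\sum\mu_lb^l_Q=0$ and $\mu_l>0$. Summing (3.5) gives $0\le-\langle\sum\mu_lu(b^l),q\rangle$ for all $q\in Q$. The linear function on the right must vanish, so each inequality is an equality:
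$$B(q,b_Q)=-\langle u(b),q\rangle,\qquad\forall q\in Q,\ b\in C'.\tag{3.6}$$
In particular $B$ is bilinear. It is nondegenerate, because $B(q,\cdot)=0$ implies $q\perp F(\Lambda)$.

If $u(b)$ does not vanish on $Q$, then $\xi$ takes both signs. So (3.5) and (3.6) give $\rho^+=\rho^-=1$, that is, $u(b)|_P=\omega(b_P,\cdot)$. If $u(b)$ vanishes on $Q$, then $b_Q=0$ by nondegeneracy. In that case $u(b)|_P$ annihilates $b$, so it is a multiple of $\omega(b,\cdot)$, and the scaling makes the multiple equal to one. Thus, in both cases,
$$\langle u(b),y\rangle=\omega(b_P,y_P)-B(y_Q,b_Q),\quad\forall y\in V.$$
Taking $y=b$ gives $B(b_Q,b_Q)=0$. The symmetric part of $B$ is positive semidefinite, and the vectors $b_Q$ span $Q$. Hence $B$ is skew.

Define $A$ by $\langle Ax,y\rangle=\omega(x_P,y_P)+B(x_Q,y_Q)$. It is skew-symmetric and nonsingular, and $u(b)=Ab$ on $C'$. The assertion extends to all of $\Lambda$ by continuity. ∎

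### 3.5 Propagation to a neighborhood

*Completion of the proof of Theorem 3.4.* By Proposition 3.11, $\dim V$ is even. It remains to show that $\Lambda$ is a neighborhood of $0$ when $\dim V\ge4$. Write $\omega(x,y)=\langle Ax,y\rangle$ and $x^\omega=\{y\mid\omega(x,y)=0\}$. Rule (C) now reads
$$x\in\operatorname{cone}(C\cap x^\omega)\ \Longrightarrow\ x\in C.\tag{3.7}$$

*Step 1: $C$ contains a line.* This is clear if the star has four vectors, so let it have three. For $b\in C$, the vector $b_Q$ lies in $\operatorname{cone}\{b,a_0,a_1,a_2\}$ and is $\omega$-orthogonal to these four vectors. Thus $b_Q\in C$, and $C\cap Q$ positively spans $Q$.

Consequently $\Pi_QF$ satisfies (H) on $U\cap Q$ with the zero subspace, and Lemma 3.9 gives a star in $Q$. Again we may suppose that it has three vectors $b_0,b_1,b_2$. Reorder and scale them so that $\omega(b_i,b_{i+1})=-\omega(a_i,a_{i+1})$. The vectors $a_i+b_i$ lie in $C$, are pairwise $\omega$-orthogonal, and have sum zero. By (3.7), their span lies in $C$.

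*Step 2: if $a\ne0$ and $\mathbb Ra\subseteq C$, then $a^\omega\subseteq C$.* The cone $C_0=C\cap a^\omega$ is invariant under translation by $\mathbb Ra$. Let $b,c\in C$ satisfy $\omega(a,b)=1$ and $\omega(a,c)=-1$. The vector $b+c+\omega(b,c)a$ is $\omega$-orthogonal to $a$, $b$ and $c$. By (3.7),
$$b+c\in C_0.\tag{3.8}$$
Pairing terms of opposite signs in a conic combination now shows that $C_0$ positively spans $a^\omega$.

Fix such $b,c$, and let $x,x'\in C_0$. Choose $t,t'$ with $\omega(b,x+ta)=\omega(c,x'+t'a)=0$. Then $b+x+ta$ and $c+x'+t'a$ lie in $C$. Applying (3.8) to them gives $(b+c)+x+x'\in C_0$. By induction,
$$(k-1)(b+c)+x_1+\dots+x_k\in C_0\qquad(x_1,\dots,x_k\in C_0).$$
For $k=\dim V$, Carathéodory's theorem shows that these sums cover $a^\omega$.

*Step 3: $C=V$.* Let $\mathbb Ra$ be the line from Step 1. Given $y\in V$, choose a nonzero $a'\in a^\omega\cap y^\omega$. Step 2 gives $\mathbb Ra'\subseteq C$, and then $y\in(a')^\omega\subseteq C$.

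*Step 4: a uniform radius.* On a subspace where $\omega$ vanishes, $\Lambda$ is convex and absorbing, so it is a neighborhood of $0$ in that subspace. Choose a symplectic basis $e_1,f_1,e_2,f_2,\dots$ of $V$. The form $\omega$ vanishes on each of the two planes $\operatorname{span}\{e_1\pm e_2,f_1\mp f_2\}$. Thus every small vector $se_1+tf_1$ is the midpoint of the conjugate points
$$s(e_1\pm e_2)+t(f_1\mp f_2)\in\Lambda,$$
and it belongs to $\Lambda$. The same holds in every plane $\operatorname{span}\{e_i,f_i\}$. Points of $\Lambda$ in different planes are conjugate, and their convex combinations fill a neighborhood of $0$. ∎

We record the consequence that replaces (1.3). Here $F$ and $X$ are again as in Section 1.

**Theorem 3.12.** *If $y_1,\dots,y_m\in X$ are balanced, then there are $c_i>0$ such that the matrix $\big(c_i\langle F(y_i),y_j-y_i\rangle\big)_{i,j}$ is skew-symmetric.*

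*Proof.* The solution $\bar y$ in Proposition 3.3 lies in the relative interior of $Y=\operatorname{co}\{y_i\}$. Translate it to $0$ and project $F$ onto $\operatorname{lin}Y$. Lemma 3.5(iii) applies, so alternative (B) of Theorem 3.4 holds. ∎

## 4 Solution Properties

Fix $z\in\operatorname{ri}X^*$, and let $E$ be the smallest face of $X$ containing $z$. Then $X^*\subseteq E$ and $z\in\operatorname{ri}E$. Put
$$V=\operatorname{lin}E,\qquad K=\operatorname{lin}X^*,\qquad d=\dim V-\dim K.$$
We consider the error bound
$$G(x)\ge\alpha\operatorname{dist}(x,\operatorname{aff}X^*),\quad\forall x\in X,\tag{4.1}$$
for some $\alpha>0$. It follows from (1.1), and it coincides with (1.1) when the solution is unique.

**Theorem 4.1.** *Let $F$ be continuous and pseudo-monotone on the compact convex set $X$, and suppose that* (4.1) *holds. Then $\Lambda(z)\subseteq E$, and one of the following holds.*

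(A) *$d=1$, $X^*$ is not a singleton, and $\Lambda(z)\subseteq\operatorname{aff}X^*$.*

(B) *$d$ is even, and there is a skew-symmetric $A:V\to V$ with kernel $K$ such that*
$$\Pi_VF(y)\in\mathbb R_{++}A(y-z),\quad\forall y\in\Lambda(z).$$
*If $d\ne2$, then $\Lambda(z)$ is a neighborhood of $z$ in $E$.*

*Proof.* Since $z\in\operatorname{ri}X^*$, both $F(\Lambda(z))$ and $N_X(z)$ lie in $K^\perp$. By (4.1), $G'(z;h)\ge\alpha\operatorname{dist}(h,K)$ on $T_X(z)$. Comparing support functions gives
$$\{u\in K^\perp\mid\|u\|\le\alpha\}\subseteq\partial G(z)+N_X(z)=\operatorname{co}F(\Lambda(z))+N_X(z).\tag{4.2}$$

Hence any $y_1\in\Lambda(z)$ belongs to a finite family $(y_i)$ in $\Lambda(z)$ with $\operatorname{cone}\{F(y_i)\}+N_X(z)=K^\perp$. Some combination of the $F(y_i)$ with positive coefficients lies in $-N_X(z)$, so the family is balanced. The point $\bar y$ of Proposition 3.3 satisfies $\langle F(y_i),\bar y-z\rangle=0$ for all $i$. As $\bar y\in X$, the vector $\bar y-z$ lies in the polar of $K^\perp$, which is $K$. Thus $\bar y\in X\cap\operatorname{aff}E=E$. Since $E$ is a face and all coefficients of $\bar y$ are positive, $y_1\in E$.

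We have $N_X(z)\perp V$, so projecting (4.2) gives
$$\operatorname{cone}\Pi_VF(\Lambda(z)\cap E)=V\cap K^\perp.\tag{4.3}$$
Also $\Pi_VF=0$ on $X^*$ near $z$. Therefore $v\mapsto\Pi_VF(z+v)$ satisfies (H) on $E-z$, and Theorem 3.4 applies. ∎

If $G$ is differentiable at $z$, then $F(\Lambda(z))=\{F(z)\}$, and (4.3) gives $d=0$. So every case with $d>0$ lies outside the differentiable theory.

**Theorem 4.2.** *Let $X$ be a polytope and $d\notin\{1,2\}$. Then* (4.1) *holds if and only if both of the following conditions hold.*

(a) *There is a skew-symmetric $A:V\to V$ with kernel $K$ such that $\Pi_VF(y)\in\mathbb R_{++}A(y-z)$ for all $y\in E$ near $z$.*

(b) *$\partial G(z)\cap\big(-\operatorname{ri}N_X(z)\big)\ne\emptyset$.*

*Condition* (b) *holds in particular when $z$ is nondegenerate, that is, when $-F(z)\in\operatorname{ri}N_X(z)$. For $d\in\{1,2\}$ the equivalence remains true with* (a) *replaced by* (4.3).

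*Proof.* Assume (4.1). Theorem 4.1 and its proof give (4.3), and give (a) when $d\notin\{1,2\}$. Choose $n_0\in\operatorname{ri}N_X(z)$ with $\|n_0\|\le\alpha$. By (4.2), $-n_0=w+n_1$ for some $w\in\partial G(z)$ and $n_1\in N_X(z)$. Then $-w\in\operatorname{ri}N_X(z)$, which is (b).

Conversely, (a) implies that all points of $E$ near $z$ belong to $\Lambda(z)$, so (a) implies (4.3). Assume (4.3) and (b), and let $h\in T_X(z)\setminus K$. If $h\in V$, then (4.3) gives $G'(z;h)>0$. If $h\notin V$, then (b) gives $G'(z;h)>0$, because $V$ is the lineality space of the polyhedral cone $T_X(z)$.

The function $G'(z;\cdot)$ is continuous, positively homogeneous, and invariant under translation by $K$. By compactness, $G'(z;h)\ge\alpha\operatorname{dist}(h,K)$ on $T_X(z)$ for some $\alpha>0$. The convexity of $G$ gives (4.1). ∎

**Corollary 4.3.** *Let $X$ be compact and convex, and let $X^*=\{z\}$.*

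(i) *If $G$ has a global error bound, then the smallest face of $X$ containing $z$ has even dimension.*

(ii) *Let $z\in\operatorname{int}X$ and $n\ge3$. Then $G$ has a global error bound if and only if $F(y)=g(y)A(y-z)$ near $z$, with $g>0$ and $A$ nonsingular and skew-symmetric.*

*Proof.* Part (i) and the necessity in (ii) follow from Theorem 4.1. For the sufficiency, $0\in\operatorname{int}\partial G(z)$ by Lemma 2.1(ii). ∎

For affine maps the exceptional cases disappear.

**Corollary 4.4.** *Let $F(y)=My+c$ be pseudo-monotone on the polytope $X$; for example, let $M$ be positive semidefinite. Then* (4.1) *holds if and only if $z$ is nondegenerate and $\langle Mh,h\rangle=0$ for all $h\in V$.*

*Proof.* Assume (4.1). The affine map $\Pi_VF$ vanishes on $\operatorname{aff}X^*$, so (4.3) excludes alternative (A). By Theorem 3.4(B), $\Lambda(z)-z$ spans $V$. The form $\langle Mh,h\rangle$ is nonnegative on $V$ by Lemma 2.1(i), and it vanishes on $\Lambda(z)-z$. Hence it vanishes on $V$.

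Condition (b) and the affinity of $F$ give $\bar y\in\operatorname{co}\Lambda(z)\subseteq E$ with $-F(\bar y)\in\operatorname{ri}N_X(z)$. Since $N_X(z)\subseteq N_X(\bar y)$, we have $\bar y\in X^*$. Write $z$ as a strict convex combination of $\bar y$ and some $x'\in X^*$. As $\ell_{x'}(z)=0$, we have $-F(x')\in N_X(z)$. Therefore $-F(z)\in\operatorname{ri}N_X(z)$.

Conversely, let $A=\Pi_VM|_V$, which is skew-symmetric. Then $\Pi_VF(y)=A(y-z)$ on $E$. By nondegeneracy, a point $y\in E$ near $z$ is a solution exactly when $A(y-z)=0$. Thus $\ker A=K$, and (a) and (b) hold. These conditions imply (4.1) for every $d$, as shown in the proof of Theorem 4.2. ∎

**Remark 4.5.** For a unique solution, weak sharpness means $-F(z)\in\operatorname{int}N_X(z)$. By Corollary 4.4, its equivalence with the global error bound in [15, Theorem 4.11] does not extend to positive semidefinite matrices. On a polytope, the error bound holds without weak sharpness exactly when the unique solution is nondegenerate, is not a vertex, and $M$ is skew on $V$.

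The equivalence with linear regularity, in contrast, needs no differentiability. Suppose that $G(x_0)<0$ for some $x_0\in\mathbb R^n$. On $X$, the function $G$ is then comparable to the distance to $\{G\le0\}$, by its Lipschitz continuity and Robinson's bound [11]. So linear regularity of $\{X,\{G\le0\}\}$ over $X$ is equivalent to (1.1), and it also implies the conclusions of Theorem 4.1.

We finish by showing that the exceptions are necessary. Let $Jy=(-y_2,y_1)$.

**Example 4.6** ($d=2$). On $X=[-1,1]^2$ let
$$F(y)=\|y\|^4Jy+y_1^2y_2^2\,y.$$
If $y$ has polar angle $\theta$, then $F(y)$ has polar angle $\theta+\pi/2-\varphi(\theta)$, where $\varphi=\arctan(\frac14\sin^22\theta)$ and $|\varphi'|\le\frac12$.

Orient a line that misses the origin so that $\theta$ increases along it, and let $\beta$ be its direction angle, with $\theta\in(\beta-\pi,\beta)$. The component of $F$ along the line has the sign of $\sin(\beta-\theta+\varphi)$. The argument of the sine decreases strictly within $(0,3\pi/2)$, so this sign is nondecreasing. The same is evident on lines through the origin. Hence $F$ is pseudo-monotone.

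The points $(\pm1,0)$ and $(0,\pm1)$ give $G(x)\ge\|x\|_\infty$, so $X^*=\{0\}$ and (1.1) holds. However, $\Lambda(0)$ consists only of the two coordinate axes in $X$, so (1.2) fails.

**Example 4.7** ($d=1$). Let $X=[-2,2]^2$ and $S=[-1,1]\times\{0\}$. The set-valued map $T(y)=Jy+\{0\}\times\partial|y_2|$ is monotone, and $S$ is its set of zeros. Off $S$, all elements of $T(y)$ have the same direction $e(y)$, a unit vector depending continuously on $y$.

Put $F(y)=\operatorname{dist}(y,S)\,e(y)$ off $S$, and $F=0$ on $S$. Then $F$ is continuous. It is pseudo-monotone because each value is a positive multiple of an element of $T(y)$. The points $(\pm2,0)$ and $\pm(1,-1)$ give
$$G(x)\ge\max\{|x_2|,\,|x_1|-1\}.$$
Thus $X^*=S$, the bound (1.1) holds, and $d=1$.

## 5 Conclusion

For continuous pseudo-monotone variational inequalities on compact convex sets, an error bound for the dual gap function is a rigid property. Unless the solution set has codimension one or two in its face, the bound forces the tangential component of the map, on that face and near relative interior solutions, to be skew-affine up to a positive factor. Weakly sharp unique solutions are the case in which the face is a point. On polytopes this structure leads to a necessary and sufficient condition for the error bound relative to $\operatorname{aff}X^*$.

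We have not treated unbounded feasible sets. When the solution is not unique, we have also not characterized the further growth of $G$ that (1.1) requires at the relative boundary of $X^*$.
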